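# Online Convex Optimization with Long Term Constraints: How Early Must Predictions Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long term constraints let an online learner save computation by being somewhat infeasible. Predictions of the costs are known to lower the regret in this framework. We ask which predictions lower the constraint violation when the computation is held fixed. We allow the prediction error to be any nondecreasing function of the lead time. For smooth convex constraints, we determine up to universal constants the least cumulative violation compatible with a given regret and a given number of constraint evaluations, except when the learner can plan almost the whole horizon at once. The lower bound holds for randomized algorithms and linear constraints. One-step predictions, even exact ones, do not reduce the violation. Using them to lower the regret polynomially raises the optimal violation by a factor $\Theta(\sqrt{\log T})$. Regret and violation can be improved together if and only if the prediction error vanishes at every fixed lead time.

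## I. Introduction

Many online decisions, such as dispatching power or routing traffic, must respect a large system of known constraints while the costs change. Checking these constraints is cheap, but projecting onto them is expensive. Online Convex Optimization (OCO) with long term constraints [2] therefore permits infeasible decisions and keeps account of the total violation.

In the same applications, forecasts of the costs are usually available. Muthirayan, Yuan and Khargonekar [1] studied a predictor of the next cost with error $O(T^{-a/2})$. They lowered the regret to $O(T^{(1-a)/2})$, while their violation bound grew from $O(T^{1/4})$ to $O(T^{(1+a)/4})$. They left open whether both quantities can be reduced together.

If computation is free, the learner can project and incur no violation. The question has content once the work spent on the constraints is counted. This also exposes a second property of a predictor, besides its accuracy. A forecast that reaches further ahead lets one computed decision serve for more rounds. We therefore ask: *for a given regret and a given amount of computation, how does the least possible violation depend on the accuracy and the lead time of the predictions?*

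### A. Contribution

Let $\varepsilon(w)$ be the error of a forecast made $w$ steps ahead. Let $B(r)$ be the largest $w\le T$ with $\varepsilon(w)\sqrt{wT}\le r$. We show that with regret of order $R$ and of order $N$ constraint evaluations, the optimal dimension-free violation is

$$
C^\star\asymp\frac TN\Bigg(\sum_{j=0}^{\lceil\log_2(T/R)\rceil}\frac{T}{B(2^jR)}\Bigg)^{1/2}. \tag{1}
$$

This holds whenever the sum exceeds a constant times $\log^2(2T/R)$ and $N\ge T/B(R)$. We give an algorithm attaining (1) and a matching lower bound.

For the predictor of [1], formula (1) becomes $\frac TN\sqrt{T\log(1+T/R^2)}$, in which the accuracy does not appear. At equal computation, the open problem of [1] thus has a negative answer. For multi-step predictors, (1) says exactly when the answer becomes positive.

### B. Related Works

For fixed constraints and regret $O(\sqrt T)$, violation $O(T^{1/4})$ was obtained in [3] and $O(1)$ in [4]. Like [1], these methods solve a convex program containing the constraints in each round. The dimension-dependent bounds of [9] use exact projections.

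With one constraint gradient per round, the violation bound $O(T^{3/4})$ of [5] was improved to $O(\sqrt T\log T)$ in [6]. Trade-offs with larger regret appear in [7]. Zero violation is possible under a Slater-type condition [8], with regret depending on the constants of that condition. We assume no such condition.

The closest earlier result is due to Lekeufack and Jordan [11]. Their first-order method attains the optimistic regret of [10], even for adversarial constraints. Its violation bound depends on predictions of the constraints and is $O(\sqrt T\log T)$ in the worst case. They remark that knowing the constraints does not in general make this bound small. For known smooth constraints and $O(T)$ evaluations, we improve it to the optimal $\sqrt{T\log T}$ with one-step predictions, and by polynomial factors with longer ones.

Predictions for a weaker violation measure that allows cancellation are studied in [12]. Multi-step predictions have been used to handle memory [13] and switching costs [14]. Oracle lower bounds for a single linear system or linearly constrained problem are given in [15]–[17]. We know of no earlier bound relating lead time to the cost of enforcing constraints.

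### C. Notations

The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, and $[\cdot]_+$ for the componentwise positive part. Euclidean projection onto $\mathcal X$ is $\mathrm{Proj}_{\mathcal X}$. The relation $\asymp$ is equality up to constant factors. We write $o_P(1)$ for a scalar or vector whose norm tends to zero in probability.

## II. Problem Formulation

In round $t=1,\dots,T$, the learner chooses $x_t$ in a known set $\mathcal X\subseteq\mathbb R^p$, pays $\langle c_t,x_t\rangle$ and observes $c_t$. The constraints are given by $g:\mathbb R^p\to\mathbb R^m$, and $\mathcal K=\{x\in\mathcal X:g(x)\le0\}$. As in [1], performance is measured by

$$
R_T=\max_{u\in\mathcal K}\sum_{t=1}^T\langle c_t,x_t-u\rangle,\qquad C_T=\sum_{t=1}^T\|[g(x_t)]_+\|_1 .
$$

The learner accesses $g$ through *evaluations*. An evaluation takes any $x\in\mathbb R^p$ and $\lambda\in\mathbb R^m$ and returns $g(x)$ and $\nabla g(x)^\top\lambda$. For $g(x)=Ax-b$, this is one product with $A$ and one with $A^\top$. Evaluations can be made at any time, and we count their total number. Other computation is free.

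**Assumption 1.**

1. $\mathcal X$ is compact and convex with diameter at most 1, and $\|c_t\|\le1$.
2. The components of $g$ are convex and differentiable, and $\mathcal K\neq\emptyset$.
3. The function $\phi(x)=\frac m2\|[g(x)]_+\|^2$ has a 1-Lipschitz gradient on $\mathcal X$.
4. Before round $t$, the learner receives forecasts $h_{t'|t}$ for all $t'\ge t$, with $\|c_{t'}-h_{t'|t}\|\le\varepsilon(t'-t+1)$. The *profile* $\varepsilon:\{1,2,\dots\}\to[0,1]$ is known and nondecreasing.

For constraints with Lipschitz gradients, item 3 only fixes the scale. For $g(x)=Ax-b$ it holds if $\sqrt m\|A\|\le1$. By Cauchy–Schwarz,

$$
\|[g(x)]_+\|_1\le\sqrt{2\phi(x)}. \tag{2}
$$

The profile $\varepsilon\equiv1$ means no prediction. The predictor of [1] has $\varepsilon(1)=T^{-a/2}$ and $\varepsilon(w)=1$ for $w\ge2$.

Costs of size $\varepsilon(1)$ with random signs force regret $\Omega(\varepsilon(1)\sqrt T)$. We therefore fix a regret target $R$ with $\max\{1,\varepsilon(1)\sqrt T\}\le R\le T$, and define

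$$
B(r)=\max\{w\le T:\varepsilon(w)\sqrt{wT}\le r\},\qquad L=\lceil\log_2(T/R)\rceil+1,
$$

$$
r_j=2^jR,\qquad B_j=B(r_j),\qquad S=\sum_{j=0}^{L-1}\frac T{B_j}.
$$

One can read $B(r)$ as the longest time for which a decision may be held if regret $r$ is tolerated.

## III. Review: OCO Algorithm with Prediction

We first recall the guarantee of [1].

**Theorem 1** ([1, Theorem 2]). *Suppose the costs are linear, the constraints are convex and known, and both are bounded with bounded gradients. If the next cost is predicted with error $O(T^{-a/2})$, then for each $c\in(0,1)$ Algorithm 2 of [1] has $R_T=O(T^{\max\{1-a-c,c\}})$ and $C_T=O(T^{(1-c)/2})$.*

Each update of that algorithm exactly minimizes a linear term, a proximal term and a weighted sum of the functions $[g^i]_+$. As the weights grow, this becomes a proximal step over $\mathcal K$. Its cost is not part of Theorem 1.

We replace this step by $k$ iterations of a standard accelerated method [18], applied to the squared penalty $\phi$. Each iteration uses two evaluations and one projection onto $\mathcal X$.

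> **Algorithm 1:** $\mathrm{Acc}(z,d,k)$
>
> 1. Set $A_i=i(i+1)/4$, $\ \psi(u)=\big(\langle d,u\rangle+\frac12\|u-z\|^2\big)/A_k$, $\ \Psi_0(u)=\frac12\|u-z\|^2$ and $\bar x_0=v_0=z$.
> 2. For $i=1,\dots,k$:
>    - $y_i=\big((i-1)\bar x_{i-1}+2v_{i-1}\big)/(i+1)$;
>    - $\Psi_i(u)=\Psi_{i-1}(u)+\frac i2\big(\phi(y_i)+\langle\nabla\phi(y_i),u-y_i\rangle+\psi(u)\big)$;
>    - $v_i=\arg\min_{\mathcal X}\Psi_i$ and $\bar x_i=\big((i-1)\bar x_{i-1}+2v_i\big)/(i+1)$.
> 3. Return $(\bar x_k,v_k)$.

## IV. OCO Algorithm with Multi-Step Prediction

The obstacle identified in [1] is that the violation bound contains $-R_T$, which can be of order $T$. Our algorithm makes use of this negative regret. It moves through levels $j=0,\dots,L-1$, each with a queue of squared violations. A full queue certifies that the level has earned negative regret. This pays for the next level, which halves the step size, holds decisions at least as long, and computes them at least as accurately.

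Given a budget $N$, set

$$
b_j=\min\{B_j,\lceil T/L\rceil\},\qquad k_j=\lceil Nb_j/T\rceil,\qquad\gamma_j=k_j(k_j+1)/4 .
$$

> **Algorithm 2**
>
> Initialize $t=1$ and $j=0$. Give each level a queue $q_j=0$ and an arbitrary point $z^j\in\mathcal X$. While $t\le T$:
>
> 1. Open the block $I=\{t,\dots,\min(t+b_j-1,T)\}$. Set $h_I=\sum_{t'\in I}h_{t'|t}$ and $\omega=1$.
> 2. While $\omega>0$:
>    - compute $(x^j,v^j)=\mathrm{Acc}(z^j,h_I/r_j,k_j)$;
>    - if $j=L-1$, set $\theta_j=\omega$; otherwise let $\theta_j$ be the largest number in $(0,\omega]$ with $q_j+\theta_j\gamma_j\phi(x^j)\le6$;
>    - add $\theta_j\gamma_j\phi(x^j)$ to $q_j$ and subtract $\theta_j$ from $\omega$;
>    - if $q_j=6$ and $j<L-1$, increase $j$ by one.
> 3. Throughout $I$, play $\sum_i\theta_ix^i$, summed over the levels $i$ used in step 2. Observe $c_I=\sum_{t'\in I}c_{t'}$.
> 4. For each of those levels, set
> $$z^i\leftarrow\mathrm{Proj}_{\mathcal X}\Big(z^i-\frac{\theta_i}4\Big(2(z^i-v^i)+\frac{c_I-h_I}{r_i}\Big)\Big).$$
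> Then increase $t$ by $|I|$.

The weights $\theta_j$ let several levels share a block, so that no queue overflows.

Several ingredients are borrowed. The correction by $c_I-h_I$ is the optimistic update of [10]. Geometric reweighting driven by accumulated violation is the idea behind the exponential potential of [6], and squared violations were studied in [5]. The inexact proximal step follows gradient sliding [19] and the hybrid proximal method [20]. Blocking is standard in projection-free learning [21].

**Theorem 2.** *Suppose Assumption 1 holds and $N\ge\max\{T/B_0,L\}$. Algorithm 2 uses at most $30N$ evaluations and achieves*

$$
R_T\le3R,\qquad C_T\le7\,\frac TN\sqrt{S+L^2}.
$$

**Theorem 3.** *For every $\kappa\ge1$ there is $c_\kappa>0$ with the following property. Let $N\ge T/B_0$ and $S\ge L^2/c_\kappa$. Suppose a randomized algorithm uses at most $N$ evaluations and has $\mathbb E R_T\le\kappa R$ on every instance of Assumption 1, for all $p$ and $m$. Then there is an instance with linear $g$, and with costs and forecasts fixed in advance, on which*

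$$
\mathbb E\,C_T\ge c_\kappa\frac TN\sqrt S .
$$

Together these give (1). Since $T/B_0\le S\le LT/B_0$, the condition on $S$ fails only if $B_0=\Omega(T/L^2)$, and $S\ge L^2$ implies $T/B_0\ge L$.

**Corollary 1.** *Let $\varepsilon(w)=\epsilon$ for $w\le W$ and $\varepsilon(w)=1$ for $w>W$, where $W\le T$. In the range of Theorems 2 and 3,*

$$
C^\star\asymp\frac TN\left(\frac{\epsilon T}R+\sqrt{\frac TW\log\Big(1+\frac{WT}{R^2}\Big)}\right).
$$

*For $W=1$ this is $\frac TN\sqrt{T\log(1+T/R^2)}$, whatever the value of $\epsilon$.*

Without prediction, the best regret is of order $\sqrt T$, and the best violation at that regret is of order $T^{3/2}/N$.

**Corollary 2.** *Let the profile $\varepsilon_T$ and the budget $N\ge T$ depend on $T$. Regret $o(\sqrt T)$ and violation $o(T^{3/2}/N)$ are attainable together with $O(N)$ evaluations if and only if $\varepsilon_T(w)\to0$ for every fixed $w$.*

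**Discussion.** With the predictor of [1] and regret $T^{(1-a)/2}$, the optimal violation is of order $\frac TN\sqrt{T(1+a\log T)}$. The price of the smaller regret is therefore a factor $\sqrt{1+a\log T}$, in place of the factor $T^{a/4}$ in Theorem 1. For fixed $a\in(0,1)$, the pair of rates $(T^{(1-a)/2},T^{(1+a)/4})$ from [1] takes $\Theta(T^{(5-a)/4}\sqrt{\log T})$ evaluations.

With $O(T)$ evaluations, the best overall rate $\max\{R_T,C_T\}$ is found by solving $R^2\asymp S$. For fixed $a\in(0,1)$ and $\beta\ge0$, this gives the following tight rates.

| Predictor | Optimal overall rate |
|---|---|
| None, or one step ahead with any accuracy | $\sqrt T$ |
| Error $T^{-a/2}$ up to $W$ steps ahead | $T^{1/2-a/4}+\sqrt{(T/W)\log(1+W)}$ |
| $\varepsilon(w)=\min\{1,T^{-a/2}w^\beta\}$ | $T^{1/2-a/(4+4\beta)}$ |

The known time-varying constraints of [1] are also covered, provided each $g_t$ satisfies Assumption 1 and the comparator is feasible for all of them. Take $N\ge T$ and $b_j=1$, and use $g_t$ in round $t$. The proof of Theorem 2 then gives $R_T\le3R$ and $C_T\le7\frac TN\sqrt{TL}$. By Theorem 3, this is optimal for one-step predictions at $R=T^{(1-a)/2}$, for every fixed $a\in(0,1]$.

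## V. Main Results

The upper bound rests on one inequality for the inexact update.

**Lemma 1.** *Let $z\in\mathcal X$, $(x,v)=\mathrm{Acc}(z,d,k)$ and $\gamma=k(k+1)/4$. For $e\in\mathbb R^p$ and $\theta\in[0,1]$, let $z^+=\mathrm{Proj}_{\mathcal X}\big(z-\frac\theta4(2(z-v)+e)\big)$. Then for every $u\in\mathcal K$,*

$$
\theta\big(\langle d+e,x-u\rangle+\gamma\phi(x)\big)\le2\|z-u\|^2-2\|z^+-u\|^2+\theta\|e\|^2 .
$$

The proof is in Appendix A.

**Proof of Theorem 2.** Let $\theta_{I,j}$ and $x_{I,j}$ be the weight and the point of level $j$ in block $I$. Unused levels have weight zero, and $\sum_j\theta_{I,j}=1$. Let $q_j$ denote the final value of the queue.

*Regret.* The $b_j$ are nondecreasing, so every block using level $j$ has $|I|\le b_j$. Since $b_j\le B_j$,

$$
\sum_I\theta_{I,j}\|c_I-h_I\|^2\le\varepsilon(b_j)^2\,b_jT\le r_j^2 .
$$

Apply Lemma 1 with $d=h_I/r_j$ and $e=(c_I-h_I)/r_j$, and sum over the blocks. For every $u\in\mathcal K$ we get

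$$
\sum_I\theta_{I,j}\langle c_I,x_{I,j}-u\rangle\le r_j(3-q_j). \tag{3}
$$

Let $J$ be the last level reached. Every earlier level has $q_j=6$, so

$$
R_T\le3r_J-3\sum_{j<J}r_j=3R .
$$

*Violation.* The left side of (3) is at least $-T$, and $r_{L-1}\ge T$. Hence $q_{L-1}\le4$, and so $q_j\le6$ for all $j$. Convexity, (2) and Cauchy–Schwarz give

$$
C_T\le\sum_{I,j}\theta_{I,j}|I|\sqrt{2\phi(x_{I,j})}\le\Big(T\sum_j\frac{2b_jq_j}{\gamma_j}\Big)^{1/2}\le\frac TN\Big(48\sum_j\frac T{b_j}\Big)^{1/2}.
$$

The last step uses $\gamma_j\ge(Nb_j/T)^2/4$. The claim follows from $T/b_j\le T/B_j+L$.

*Evaluations.* The hypothesis gives $Nb_j/T\ge1$. A call at level $j$ therefore costs $2k_j+1\le6Nb_j/T$ evaluations. Level $j$ is called for the full-length blocks it opens, for at most one inherited block, and for at most one truncated block. The total cost is at most $\frac{6N}T\big(T+2\sum_jb_j\big)$. This is at most $30N$, because $\sum_jb_j\le T+L\le2T$. ∎

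The lower bound uses two lemmas. The first says that evaluations made before a cost direction is announced do not help the learner to move feasibly in that direction.

For a multiple $n$ of $\ell$, let $G$ be an $n\times(n+n/\ell)$ matrix with independent $\mathcal N(0,1/n)$ entries. Let $\nu=\lfloor\sqrt n\rfloor$, and let $E:\mathbb R^\nu\to\mathbb R^n$ pad a vector with zeros. A *query* maps $(y,\lambda)$ to $(Gy,G^\top\lambda)$.

**Lemma 2.** *Fix $N$ and $\ell$. Let $i$ be uniform on $\{1,\dots,\nu\}$ and independent of $G$. For each $n$, consider any randomized procedure that makes at most $N$ adaptive queries, is then told $i$, makes at most $\ell$ further queries, and outputs $(s,y)$ with $\|s\|,\|y\|\le1$. As $n\to\infty$,*

$$
\big\|Gy-Es/\sqrt\ell\big\|\ge\frac{s_i}{3\ell}-o_P(1).
$$

The second lemma selects well separated scales that carry a constant share of $S$.

**Lemma 3.** *For every probability vector $(\pi_0,\dots,\pi_{L-1})$ there is a set $\mathcal J$ with $\sum_{j\in\mathcal J}\pi_j\ge1/24$ such that*

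- *$\pi_j\ge1/(6L)$ and $4^j\pi_j\ge1/16$ for all $j\in\mathcal J$;*
- *$4^{j'}\pi_{j'}\ge64\cdot4^j\pi_j$ for all $j<j'$ in $\mathcal J$.*

Appendix B proves both lemmas, and Appendix C derives Theorem 3 from them.

**Proof of Corollary 1.** For $R\le r\le2T$ we have $B(r)\asymp\max\{\min\{W,r^2/(\epsilon^2T)\},\,r^2/T\}$. Therefore

$$
\frac T{B(r)}\asymp\frac{\epsilon^2T^2}{r^2}+\frac TW\min\Big\{1,\frac{WT}{r^2}\Big\}.
$$

Summing over $r=r_j$, and using $r_{L-1}\ge\sqrt{WT}$, gives

$$
S\asymp\frac{\epsilon^2T^2}{R^2}+\frac TW\log\Big(1+\frac{WT}{R^2}\Big). \tag{4}
$$

The first term is at most $\min\{T,T^2/R^2\}$. For $W=1$ it is thus absorbed by the second. ∎

**Proof of Corollary 2.** Suppose $\varepsilon_T(w)\to0$ for each $w$. Choose $W\to\infty$ so slowly that $W\le T$ and $\varepsilon_T(W)\le1/W$. Use the profile of Corollary 1 with $\epsilon=1/W$ and $R=\sqrt{T/W}$. By (4), $S=o(T)$, and Theorem 2 gives both claims.

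Conversely, suppose $\varepsilon_T(w)\ge\delta>0$ for infinitely many $T$. By monotonicity we may take $w\ge2$. Lower the profile to $0$ before $w$ and to $\delta$ from $w$ on, which only removes instances. For $R=\delta\sqrt T$ we have $B_0=w-1$, so $S\ge T/w$. Theorem 3 gives violation $\Omega(T^{3/2}/N)$ along these values of $T$. ∎

## VI. Conclusion

We determined how cost predictions affect the violation of long term constraints under a fixed computational budget. Accuracy one step ahead lowers only the regret. Lowering the violation requires accuracy at long lead times, and (1) gives the size of the gain.

Our lower bound needs a large dimension and many constraints, and our algorithm needs to know the profile. We leave open the rates in fixed dimension, adaptation to an unknown profile, and the range $S=O(L^2)$.

## Appendix A: Proof of Lemma 1

We first verify the usual estimate $A_i(\phi+\psi)(\bar x_i)\le\Psi_i(v_i)$ by induction. It is trivial for $i=0$. Let $l_i\le\phi$ be the linearization of $\phi$ at $y_i$. Note that $A_i-A_{i-1}=i/2$ and $v_i-v_{i-1}=\frac{i+1}2(\bar x_i-y_i)$. Since $\Psi_{i-1}$ is 1-strongly convex,

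$$
\begin{aligned}
\Psi_i(v_i)&\ge A_{i-1}(l_i+\psi)(\bar x_{i-1})+\tfrac i2(l_i+\psi)(v_i)+\tfrac12\|v_i-v_{i-1}\|^2\\
&\ge A_i\Big((l_i+\psi)(\bar x_i)+\tfrac12\|\bar x_i-y_i\|^2\Big)\ge A_i(\phi+\psi)(\bar x_i).
\end{aligned}
$$

The second step uses convexity and $(i+1)^2/4\ge A_i$. The third uses the smoothness of $\phi$.

The function $\Psi_k$ is 2-strongly convex, and $l_i(u)\le\phi(u)=0$ for $u\in\mathcal K$. Hence

$$
\Psi_k(v)+\|u-v\|^2\le\Psi_k(u)\le\langle d,u\rangle+\|u-z\|^2 .
$$

Combining the two estimates gives

$$
\begin{aligned}
\langle d,x-u\rangle+\gamma\phi(x)+\tfrac12\|x-z\|^2&\le\|u-z\|^2-\|u-v\|^2\\
&=2\langle z-v,z-u\rangle-\|z-v\|^2 .
\end{aligned}
$$

Put $\Delta=2(z-v)+e$. Adding $\langle e,x-u\rangle\le\langle e,z-u\rangle+\frac12\|e\|^2+\frac12\|x-z\|^2$, we obtain

$$
\langle d+e,x-u\rangle+\gamma\phi(x)\le\langle\Delta,z-u\rangle-\|z-v\|^2+\tfrac12\|e\|^2. \tag{5}
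$$

Projection is nonexpansive, so

$$
\theta\langle\Delta,z-u\rangle\le2\|z-u\|^2-2\|z^+-u\|^2+\tfrac{\theta^2}8\|\Delta\|^2 .
$$

The last term is at most $\theta\big(\|z-v\|^2+\frac14\|e\|^2\big)$. Multiplying (5) by $\theta$ and substituting proves the lemma. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** As in [16], [17], we condition a random matrix on the answers seen so far. Condition on the procedure's own randomness, and treat each query as two separate products. Let $Q$ project onto the span of the vectors multiplied by $G$ so far, and $P$ onto the span of those multiplied by $G^\top$. Both ranks stay bounded as $n\to\infty$.

Given the history, $PG$ and $GQ$ are known, and $P^\perp GQ^\perp$ has the law of $P^\perp\tilde GQ^\perp$ for an independent copy $\tilde G$. This follows by induction, since each new product reveals one row or column of the unexplored Gaussian block, in a basis determined by the history. We also use the bound $\|G\|\le1+\sqrt2+o_P(1)$ from [22].

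Count the output $y$ as one more product with $G$. There are then at most $\ell+1$ products with $G$ after $i$ is announced. After $k$ of them, we construct a vector $\omega\in\mathbb R^n$, determined by the history, which satisfies the following up to $o_P(1)$:

$$
E^\top\omega=e_i,\qquad QG^\top\omega=0,\qquad\|G^\top\omega\|^2\le(1+1/\ell)^{k+1},\qquad\|\omega\|^2\le1+4k. \tag{6}
$$

Here $e_i$ is the $i$th coordinate vector.

For $k=0$, take $\omega=Ee_i$. The pair $(G,Q)$ is independent of $i$, and the average of $\|QG^\top Ee_i\|^2$ over $i$ is at most $N\|G\|^2/\nu=o_P(1)$. The third condition is the law of large numbers for a row of $G$. The other two are exact.

Products with $G^\top$ do not affect (6). Before each product with $G$, add the product $\chi=G^\top\omega$ to the history, for the purpose of the analysis. Then $P\omega=\omega$.

If the next vector to be multiplied by $G$ lies in the range of $Q$, keep $\omega$. Otherwise let $v$ be its normalized component orthogonal to that range, and set

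$$
Q_+=Q+vv^\top,\qquad\eta=\langle\chi,v\rangle,\qquad\xi=P^\perp Gv,\qquad\omega_+=\omega-\eta\xi .
$$

Given the history before the product, $\xi\sim\mathcal N(0,P^\perp/n)$. Since $\nu/n\to0$ and $GQ$ is known and has bounded rank,

$$
\|\xi\|^2=1+o_P(1),\qquad E^\top\xi=o_P(1),\qquad QG^\top\xi=o_P(1).
$$

Given the history after the product, $\zeta=Q_+^\perp G^\top\xi\sim\mathcal N(0,\|\xi\|^2Q_+^\perp/n)$. Thus $\|\zeta\|^2=1+1/\ell+o_P(1)$ and $\langle\zeta,\chi\rangle=o_P(1)$. From $G^\top\xi=QG^\top\xi+\|\xi\|^2v+\zeta$ we get

$$
G^\top\omega_+=(\chi-\eta v)-\eta\zeta+o_P(1).
$$

We now check the four conditions in (6), each up to $o_P(1)$.

- The first holds because $E^\top\xi=o_P(1)$.
- The second holds because $Q_+(\chi-\eta v)=Q\chi$ and $Q_+\zeta=0$.
- For the third, $\|G^\top\omega_+\|^2=\|\chi\|^2-\eta^2+\eta^2(1+1/\ell)\le(1+1/\ell)\|\chi\|^2$.
- For the fourth, $\xi\perp\omega$ and $\eta^2\le\|\chi\|^2\le(1+1/\ell)^{\ell+1}\le4$.

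At the end, $Qy=y$ and $\|\omega\|^2\le4\ell+5+o_P(1)\le9\ell+o_P(1)$. By (6),

$$
\langle\omega,Es/\sqrt\ell-Gy\rangle=s_i/\sqrt\ell+o_P(1).
$$

Cauchy–Schwarz completes the proof. ∎

**Proof of Lemma 3.** Call $j$ a *record* if $2^j\pi_j\ge2^i\pi_i$ for all $i<j$. If $j$ is not a record and $i$ is the last record before it, then $\pi_j<2^{i-j}\pi_i$. The records therefore have total mass at least $1/2$.

Discard the indices with $\pi_j<1/(6L)$ or $4^j\pi_j<1/16$. This removes mass at most $1/6+1/12$, leaving at least $1/4$. Let $\mathcal J$ be the heaviest residue class modulo 6 among the remaining records. Its mass is at least $1/24$. For $j<j'$ in $\mathcal J$, we have $4^{j'}\pi_{j'}\ge2^{j'-j}4^j\pi_j\ge64\cdot4^j\pi_j$. ∎

## Appendix C: Proof of Theorem 3

The instance consists of phases whose stakes grow geometrically, so that the learner must collect much of the available gain in each. A related device, with growing phase lengths, is used in [9]. Within a phase, the profitable direction changes too often for the forecasts to announce it much more than one block ahead.

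**Step 1: parameters.** Apply Lemma 3 to $\pi_j=T/(B_jS)$. Put $\Lambda=\lceil2^{18}\kappa^2\rceil$ and $\tau=T\sqrt{\Lambda/(2S)}$, and assume $S\ge72\Lambda L^2$. For $j\in\mathcal J$, define

$$
w_j=\Lambda B_j,\quad\mu_j=\Big\lfloor\frac{\tau^2}{w_j^2}\Big\rfloor,\quad\rho_j=\frac{w_j}{4\tau},\quad\alpha_j=\frac{r_j}{\sqrt{2B_jT}},\quad\ell_j=\Big\lceil\frac{768Nw_j}T\Big\rceil .
$$

We have $\tau^2/w_j^2=S\pi_j^2/(2\Lambda)\ge1$ and $\tau^2/w_j=T\pi_j/2$. Hence

$$
\mu_j\ge1,\qquad T\pi_j/4\le\mu_jw_j\le T\pi_j/2,\qquad\rho_j\sqrt{\mu_j}\le1/4. \tag{7}
$$

In particular $B_j<T$. The maximality of $B_j$ then gives

$$
\alpha_j\le\varepsilon(B_j+1)\le\varepsilon(w_j)\le1. \tag{8}
$$

Let $V_j=\alpha_j\rho_j\mu_jw_j$. It lies between $\alpha_j\tau/8$ and $\alpha_j\tau/4$, and $\alpha_j\tau=\frac12R\sqrt{\Lambda\,4^j\pi_j}$. By Lemma 3, consecutive values of $V_j$ have ratio at least 4, and

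$$
V_j\ge8\kappa R,\qquad\sum_{j'\in\mathcal J,\ j'<j}V_{j'}\le V_j/3. \tag{9}
$$

All these parameters stay fixed while $n\to\infty$ through common multiples of the $\ell_j$.

**Step 2: constraints.** Draw independent matrices $G_j$ as in Lemma 2, with $\ell=\ell_j$. A decision has the form $x=(s^j,y^j)_{j\in\mathcal J}$. Set

$$
\mathcal X=\{x:\|x\|\le\tfrac12,\ 0\le s^j_i\le\rho_j\text{ for all }i,j\},\qquad Mx=\big(G_jy^j-Es^j/\sqrt{\ell_j}\big)_{j\in\mathcal J}.
$$

Let the rows of $U$ be all $m=2^{n|\mathcal J|}$ sign vectors of length $n|\mathcal J|$, and let $g(x)=UMx/(3m)$. Then $\mathcal K=\{x\in\mathcal X:Mx=0\}$, which contains $0$.

Khintchine's inequality [23] states that the mean of $|\langle\sigma,z\rangle|$ over sign vectors $\sigma$ is at least $\|z\|/\sqrt2$. By symmetry of the rows,

$$
\|[g(x)]_+\|_1\ge\|Mx\|/9. \tag{10}
$$

Since $U^\top U=mI$, item 3 of Assumption 1 holds whenever $\|M\|\le3$. This event has probability tending to one, because $\|M\|^2\le(1+\sqrt2)^2+1+o_P(1)$. Outside it, we let the algorithm play $0$ as soon as it is undefined or would exceed $N$ evaluations.

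**Step 3: costs and forecasts.** There is one phase for each $j\in\mathcal J$, in increasing order. Phase $j$ consists of one idle block followed by $\mu_j$ active blocks, all of length $w_j$. By (7), the phases fit within $T$ rounds.

Each active block $I$ receives an independent uniform index $i(I)\in\{1,\dots,\nu\}$. During an active block $I$ of phase $j$, the cost is

$$
\langle c_t,x\rangle=-\alpha_j\,s^j_{i(I)}.
$$

All other costs are zero. Thus $V_j$ bounds the gain (the negative of the cost) of any decisions in $\mathcal X$ during phase $j$.

For $t'$ in phase $j$, set $h_{t'|t}=c_{t'}$ if $t'-t+1<w_j$. Set all other forecasts to zero. By (8), these forecasts obey the profile. The index $i(I)$ affects nothing that is observed before the start of the block preceding $I$.

**Step 4: small regret forces the learner to follow the costs.** For a round $t$ in an active block $I$ of phase $j$, let $\sigma_t\in[0,1]$ be the coordinate $s^j_{i(I)}$ of $x_t$ divided by $\rho_j$.

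Fix $j$, and consider the instance in which all costs of later phases, and their forecasts, are replaced by zero. Because of the idle blocks, the algorithm behaves identically on the two instances through the end of phase $j$.

With probability tending to one, the indices of phase $j$ are distinct. Consider the point with

$$
s^j=\rho_j\sum_Ie_{i(I)},\qquad y^j=G_j^\top(G_jG_j^\top)^{-1}Es^j/\sqrt{\ell_j},
$$

where the sum is over the active blocks of phase $j$, and with all other components zero. It lies in the kernel of $M$.

For a fixed unit vector $z$, the quantity $1/(z^\top(G_jG_j^\top)^{-1}z)$ is distributed as the squared distance from one row of $G_j$ to the span of the others. This is $1/n$ times a chi-square variable with $n/\ell_j+1$ degrees of freedom. Since $s^j$ is independent of $G_j$, we get $\|y^j\|=\|s^j\|+o_P(1)$. By (7), the point belongs to $\mathcal K$ with probability tending to one. Its total gain is $V_j$.

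The expected regret on the truncated instance is at most $\kappa R+o(1)$. By (9), the learner's expected gain in phase $j$ is therefore at least $V_j(1-\frac13-\frac18)-o(1)$, which exceeds $V_j/2$ for large $n$. This gain equals $V_j$ times the average of $\sigma_t$ over the active rounds of the phase. Summing over $j$ and using (7),

$$
\mathbb E\sum_{t\text{ active}}\sigma_t\ge\frac12\sum_{j\in\mathcal J}\mu_jw_j\ge\frac T{192}. \tag{11}
$$

**Step 5: following the costs causes violation.** Attribute the evaluations made between $x_{t-1}$ and $x_t$ to round $t$. Call an active block of phase $j$ *heavy* if more than $\ell_j$ evaluations occur during that block and the preceding one. Otherwise call it *light*.

Each evaluation is counted for at most two blocks, and $w_j\le\ell_jT/(768N)$. The heavy blocks therefore contain at most $T/384$ rounds in total. By (11),

$$
\mathbb E\sum_{t\text{ in light blocks}}\sigma_t\ge\frac T{384}. \tag{12}
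$$

Fix a round $t$ in an active block $I$ of phase $j$. We apply Lemma 2 to $G_j$ and the following procedure. It draws the other matrices and indices itself, and simulates each evaluation by one query to $G_j$. It receives $i(I)$ at the start of the block preceding $I$. It outputs the component $(s^j,y^j)$ of $x_t$, or zero if reaching $x_t$ would take more than $\ell_j$ further queries.

The hypothesis on $N$ gives $Nw_j\ge T$, so $\ell_j\le769Nw_j/T$. On the event that $I$ is light, Lemma 2 yields

$$
\|Mx_t\|\ge\frac{\rho_j\sigma_t}{3\ell_j}-o_P(1)\ge\frac{T\sigma_t}{12\cdot769\,N\tau}-o_P(1).
$$

Combine this with (10) and (12). Violations are nonnegative, the $\sigma_t$ are bounded and $T$ is fixed, so we may take expectations. For a universal constant $c>0$,

$$
\mathbb E\big[C_T\,\mathbf 1\{\|M\|\le3\}\big]\ge c\,\frac{T^2}{N\tau}-o(1)=c\sqrt{\frac2\Lambda}\;\frac TN\sqrt S-o(1).
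$$

For large $n$, some realization of the matrices and indices therefore satisfies Assumption 1 and has expected violation at least $c\Lambda^{-1/2}\frac TN\sqrt S$. Taking $c_\kappa=\min\{c\Lambda^{-1/2},1/(72\Lambda)\}$ proves the theorem. ∎
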